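# Optimal Shifted Measurements for Convex Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest number of shifted measurements needed to detect a convex pattern $P$ in a compressive sensing context. This amounts to minimizing $|E+P|$ over the sets $E\subset\mathbb Z^2$ of a given size, a problem that Rousseau, Helbert, Carré and Blanc-Talon solved for rectangles. We first give its exact solution for every convex lattice pattern and every size of $E$, with no symmetry or largeness assumption. The minimum is attained by a convex set and is expressed by a mixed area. We then deduce a polynomial-time algorithm and show that the problem is NP-hard for arbitrary patterns. For rectangles, we also solve the problem with cyclic shifts. The main tool is a rearrangement of the rows of $E$ that leaves $P$ unchanged.

## 1 Introduction

Compressive pattern matching locates a pattern in an image from a few linear measurements, without recovering the image. In the method of Rousseau, Helbert, Carré and Blanc-Talon [1], the shape of the pattern is a finite set $P\subset\mathbb Z^2$, and the measurements are shifts of one mask indexed by a finite set $E\subset\mathbb Z^2$. To obtain $A=|E|$ measurements suited to the detection of $P$, one has to take $|E+P|$ measurements on the image. The smallest cost is thus

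$$\xi(A)=\min_{|E|=A}|E+P|.\tag{1}$$

For a rectangle with $a$ rows and $b$ columns, the main theoretical result of [1], its proposition 4.2, gives

$$\xi(A)=A+(a-1)(b-1)+\min_{h\ge1}\Big[(a-1)\Big\lceil\frac Ah\Big\rceil+(b-1)h\Big].\tag{2}$$

Other compact patterns are replaced there by an enclosing rectangle.

Problem (1) is also the vertex-isoperimetric problem in a Cayley graph of $\mathbb Z^2$. Solutions valid for all $A$ are known for special patterns, such as the three-point hook (Macaulay [2]), the five-point cross (Wang and Wang [3]) and the $3\times3$ square (Veomett and Radcliffe [4]). For a fixed pattern whose differences generate $\mathbb Z^2$, with convex hull $K$, Ruzsa [5] proved

$$\xi(A)=A+2\sqrt{A\operatorname{area}(K)}+O_P(A^{1/4}),\tag{3}$$

see also [6, 7]. Barber, Erde, Keevash and Roberts [7] described the approximate shape of large minimizers and noted that the exact problem is open. Mukherjee [8] recently obtained asymptotics in all groups of polynomial growth. These general results concern large $A$ and do not imply (2).

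In this paper, we solve (1) for all convex patterns and all $A$. The usual compressions of sumsets (see [9, 10]) act on both summands, so they alter $P$ unless it has a special shape. We replace them by a sliding operation that acts on $E$ alone.

The paper is organized as follows. Section 2 recalls the model and the mixed area. In section 3, we state the main result, derive an algorithm and work out examples. Section 4 deals with arbitrary patterns, arbitrary masks and cyclic shifts. We conclude in section 5. The two longer proofs are in the appendices.

## 2 Shifted measurements

### 2.1 Measurement model

A *virtual* measurement with mask $f$ consists of the inner products of the image with the shifts $S_pf$, $p\in P$. Each inner product is an *effective* measurement. The $|E|$ virtual measurements with masks $S_ef$, $e\in E$, only involve the shifts of $f$ by $E+P$. The best reconstruction ratio $\alpha(P)=|E+P|/|E|$ is therefore $\xi(A)/A$. As in proposition 4.2 of [1], sums are taken in $\mathbb Z^2$, except in section 4.3.

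**Definition 1.** A *lattice polygon* is the convex hull of a nonempty finite subset of $\mathbb Z^2$. It may be a segment or a point. A pattern $P$ is *convex* if $P=K\cap\mathbb Z^2$ for a lattice polygon $K$.

The pixels of any bounded convex region, such as a tilted ellipse or a triangle, form a convex pattern.

### 2.2 Mixed area

For compact convex sets $Q$ and $K$, we write $G(Q)=|Q\cap\mathbb Z^2|$ and

$$V(Q,K)=\operatorname{area}(Q+K)-\operatorname{area}(Q)-\operatorname{area}(K).$$

We use the classical properties of this mixed area [11]. It is symmetric and non-negative. In each argument, it is translation invariant, increasing, positively homogeneous and additive under Minkowski sums. We have $V(K,K)=2\operatorname{area}(K)$ and Minkowski's inequality

$$V(Q,K)\ge2\sqrt{\operatorname{area}(Q)\operatorname{area}(K)}.$$

If $K$ is a lattice polygon whose edges have primitive outer normals $\nu_t$ and lattice lengths $\ell_t$, then

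$$V(Q,K)=\sum_t\ell_t\max_{q\in Q}\langle\nu_t,q\rangle.\tag{4}$$

By Pick's formula, $G(Q)-\operatorname{area}(Q)-1$ is half the lattice perimeter of the lattice polygon $Q$, where a segment counts twice. This perimeter is additive under Minkowski sums, so two lattice polygons satisfy

$$G(Q+K)=G(Q)+G(K)-1+V(Q,K).\tag{5}$$

In particular, their mixed area is an integer.

## 3 Convex patterns

### 3.1 Optimal measurement patterns

Let $P=K\cap\mathbb Z^2$ be a convex pattern. We set

$$\mu(A)=\min\{V(Q,K):\ Q\text{ is a lattice polygon and }G(Q)\ge A\}.$$

Equation (5) bounds $|E+P|$ from above when $E$ is convex. It does not bound it from below, because $E+P$ can miss lattice points of its convex hull. For example, take $P=\{(0,0),(1,0),(0,1),(-1,-1)\}$ and $E=\{(0,0),(1,-1)\}$. The sum has 7 points, while (5) gives 8. Our main result says that neither such missing points nor non-convex choices of $E$ can lower the minimum. It is proved in appendix A.

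**Proposition 3.1.** *For every convex pattern $P$ and every integer $A\ge1$,*

$$\min_{|E|=A}|E+P|=A+|P|-1+\mu(A).\tag{6}$$

*If $Q$ attains $\mu(A)$, its first $A$ lattice points in lexicographic order form a convex set $E$ that attains (6).*

Suppose that $K$ has positive area. By (4), enlarging $Q$ to the circumscribed polygon with normals $\nu_t$ does not change $V(Q,K)$. Hence

$$\mu(A)=\min\Big\{\sum_t\ell_tc_t:\ c_t\in\mathbb Z,\ \ \big|\{q\in\mathbb Z^2:\langle\nu_t,q\rangle\le c_t\text{ for all }t\}\big|\ge A\Big\}.\tag{7}$$

An optimal measurement pattern is thus described by one integer for each side of $P$. For a rectangle, the sets in (7) are boxes with $h$ rows and $g$ columns, of cost $(a-1)(g-1)+(b-1)(h-1)$, and we recover (2).

The result also applies to patterns that are convex in a sublattice, such as the spaced $3\times3$ pattern of [1]. Indeed, the parts of $E$ lying in different cosets can be moved far apart into one coset without changing $|E+P|$.

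For convex patterns, the error term of (3) can now be replaced by an explicit constant.

**Proposition 3.2.** *If the convex pattern $P$ fits in $a$ rows and $b$ columns, then for every $A\ge1$,*

$$0\le A+|P|-1+2\sqrt{A\operatorname{area}(K)}-\xi(A)\le a+b-2.$$

*Proof.* If $K$ has zero area, a segment parallel to $K$ gives $\mu(A)=0$. Otherwise, let $\lambda=\sqrt{A/\operatorname{area}(K)}$. The translates of $\lambda K$ contain $A$ lattice points on average, so one of them contains at least $A$. The hull of these points gives

$$\mu(A)\le V(\lambda K,K)=2\sqrt{A\operatorname{area}(K)}.$$

Conversely, if $G(Q)\ge A$, then $Q+[0,1]^2$ has area at least $A$. Minkowski's inequality gives $V(Q,K)+a+b-2\ge2\sqrt{A\operatorname{area}(K)}$. We conclude with (6). ∎

### 3.2 Solving the minimization problem

We compute $\mu(A)$ by dynamic programming over fans of triangles. This is a standard technique for optimal convex polygons, see [12], and see [13] for the analogous problem with the Euclidean perimeter.

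**Proposition 3.3.** *For a convex pattern $P$ given as a list of points, a solution of (1) can be computed in time polynomial in $A$ and in the size of the list.*

*Proof.* If $K$ has zero area, we take a parallel segment. Otherwise, a smallest non-degenerate triangle with vertices in $P$ has area $1/2$, so we can choose lattice coordinates in which $P$ contains $(0,0)$, $(1,0)$ and $(0,1)$. Then $V([0,v],K)\ge\|v\|_\infty$ for all $v$.

We translate an optimal $Q$ so that its lexicographically first point is $0$. The previous proof gives $\mu(A)\le2\sqrt{A|P|}$. The other vertices of $Q$ therefore belong to the set $X$ of lexicographically positive lattice points with $\|v\|_\infty\le2\sqrt{A|P|}$, and $|X|=O(A|P|)$.

A *fan* is a sequence $v_1,\dots,v_m$ in $X$ with $\det(v_t,v_{t+1})>0$. Its *count* is the number of lattice points in the union of $[0,v_1]$ and the triangles $(0,v_t,v_{t+1})$. With $v_0=v_{m+1}=0$, its *cost* is

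$$\sum_{t=0}^m\max_{p\in P}\det(p,v_{t+1}-v_t).$$

If the fan lists the vertices of a convex polygon $Q$, its cost is $V(Q,K)$ by (4) and symmetry. For any fan, the vertices of its hull form a subsequence of the $v_t$. Since $v\mapsto\max_p\det(p,v)$ is subadditive, passing to the hull does not increase the cost, and it does not decrease the count.

For $A\ge2$, $\mu(A)$ is thus the least cost of a fan of count at least $A$. When a vertex is appended, the changes in cost and in count depend only on that vertex and the previous one. We obtain a shortest path problem in an acyclic graph whose states are the last vertex and the count capped at $A$. This graph has $O(A^3|P|^2)$ arcs. Proposition 3.1 turns the hull of the best fan into a solution of (1). ∎

### 3.3 Numerical examples

We first take for $K$ the triangle with vertices $(k,0)$, $(0,k)$ and $(-k,-k)$. Its normals are $(1,1)$, $(-2,1)$ and $(1,-2)$, and its edges have lattice length $k$. Let $s=c_1+c_2+c_3$. The slacks $y_t=c_t-\langle\nu_t,q\rangle$ identify the set in (7) with the non-negative integer triples of sum $s$ such that $y_1-y_2\equiv c_1-c_2\pmod 3$.

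If $\omega$ is a primitive cube root of unity, then $\sum_y\omega^{y_1-y_2}z^{y_1+y_2+y_3}=1/(1-z^3)$. For each $s$, the sizes of the three classes therefore differ by at most one. For all $k\ge1$ and $A\ge1$, we get

$$\xi(A)=A+\frac{3k(k+1)}2+k\min\Big\{s\ge0:\Big\lceil\frac{(s+1)(s+2)}6\Big\rceil\ge A\Big\}.$$

We then take the digital disc formed by a $5\times5$ square without its four corners. When all eight constraints are tight, the set in (7) is an $h\times g$ box with $d_1,\dots,d_4$ diagonals removed at its corners. Its cost is $V=4(h+g)-8-\sum d_t$, and its size is

$$hg-\sum_t\frac{d_t(d_t+1)}2\le\frac{(h+g)^2}4-\frac{(4(h+g)-V-6)^2}8+\frac12\le\frac{(V+6)^2}{56}+\frac12.$$

For $A=4096$, this forces $V\ge473$. The choice $h=68$, $g=69$, $d=(17,17,17,16)$ has cost 473 and 4097 points. Hence $\xi(4096)=4589$. The $64\times64$ square prescribed by the enclosing rectangle needs 4620 measurements.

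## 4 Other patterns and other measurements

### 4.1 Arbitrary patterns

The following proposition shows that an efficient solution for all $A$ cannot be expected without an assumption on $P$.

**Proposition 4.1.** *Computing $\xi(A)$ for arbitrary $P\subset\mathbb Z^2$ is NP-hard, even if $A$ and the coordinates are written in unary.*

*Proof.* We reduce from the existence of a clique of size $A\ge2$ in a graph with at least one edge. We list each edge three times, as $\{u_t,v_t\}$ with $1\le t\le T$. We choose $n\ge T$ so that the vertices are numbered within $1,\dots,n$. For $1\le v\le n$, let

$$\sigma(v)=v+3nv^2+9n^3v^3.$$

A sum of three values of $\sigma$ determines the first three power sums of the arguments, and hence the arguments up to order. The same then holds for sums of two values. Let

$$P=\{(\sigma(u_t),\sigma(t)),\ (\sigma(v_t),\sigma(t)):1\le t\le T\}.$$

For $d\ne0$, we have $|P\cap(P+d)|=3$ if $d=(\sigma(u)-\sigma(v),0)$ for an edge $\{u,v\}$. Other horizontal vectors give 0. The remaining vectors give at most 2, since their ordinate determines the two rows involved. Therefore

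$$|E+P|\ge A|P|-3\binom A2,$$

and equality requires that all nonzero differences in $E$ come from edges. If $C$ is a clique of size $A$, a count row by row shows that $E=\sigma(C)\times\{0\}$ gives equality.

Conversely, suppose that equality holds and that $0\in E$. Each other point of $E$ is $(\sigma(u)-\sigma(v),0)$ for a unique pair $u\ne v$. The difference of the points given by $(u,v)$ and $(u',v')$ is given by a third pair $(u'',v'')$. The multisets $\{u,v',v''\}$ and $\{v,u',u''\}$ are then equal, which forces $u=u'$ or $v=v'$. Any two pairs agree in a coordinate, so they all agree in the same coordinate. Thus $E$ is a translate of $\pm\sigma(C)\times\{0\}$ for a set $C$ of $A$ vertices, and $C$ is a clique. ∎

### 4.2 Arbitrary masks

The use of several masks is suggested in the conclusion of [1]. The classical leading term argument, which goes back to [2], shows that it cannot lower the number of measurements on $\mathbb Z^2$.

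**Proposition 4.2.** *Let $f_1,\dots,f_A$ be linearly independent, finitely supported functions on $\mathbb Z^2$. Their shifts $S_pf_i$, $p\in P$, span a space of dimension at least $\xi(A)$.*

*Proof.* The *leading point* of a nonzero function is the lexicographically last point of its support. After Gaussian elimination, the leading points of the $f_i$ form a set $E$ of size $A$. Each point of $E+P$ is the leading point of some $S_pf_i$, and functions with distinct leading points are independent. ∎

For a convex pattern, the value (6) is therefore optimal among all such families of masks.

### 4.3 Cyclic shifts

On an image with $N$ rows and $M$ columns, the shifts of [1] are cyclic, and a band that wraps around the image can beat (2). For rectangles we obtain the exact value. The competing shapes are analogous to those found in grids by Bollobás and Leader [14], see also [15] for strong products of paths. The proof uses ordinary compressions and is given in appendix B.

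**Proposition 4.3.** *Let $P$ be a rectangle with $a\le N$ rows and $b\le M$ columns, and let $1\le A\le NM$. Set*

$$H=(a-1)M+\min\big(A+b-1,\ M\lceil A/M\rceil\big),$$
$$H'=(b-1)N+\min\big(A+a-1,\ N\lceil A/N\rceil\big).$$

*Let $A^*$ be the largest $n\ge0$ with $\xi(n)\le NM-A$, where $\xi$ is given by (2) and $\xi(0)=0$. With cyclic shifts,*

$$\min_{|E|=A}|E+P|=\min\{\xi(A),\ H,\ H',\ NM-A^*\}.$$

For example, [1] considers $N=M=128$, a $6\times10$ pattern and $A=4096$, and uses 5001 effective measurements. The cyclic optimum is 4736, attained by 32 full rows.

## 5 Conclusions and perspectives

We have extended the optimality result of [1] from rectangles to all convex patterns, for every number of measurements. An optimal measurement pattern can be chosen convex and computed in polynomial time, whereas the problem is NP-hard for arbitrary patterns. With cyclic shifts, we have only treated rectangles, and the general convex case remains to be done. Future work could also consider three-dimensional patterns, for which our sliding argument does not apply because the rows are no longer linearly ordered.

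## A Proof of proposition 3.1

We write points as $(x,i)$, where the ordinate $i$ is the row, and $[\![x,y]\!]$ denotes an interval of integers. Translations and unimodular changes of coordinates preserve the statement. By lemma A.1 below, we may suppose that $P$ consists of the nonempty rows

$$[\![l_j,r_j]\!]\times\{j\},\qquad 0\le j\le w.$$

A point $e=(x,i)$ has a *trace* on row $k$ if $0\le k-i\le w$. This trace is row $k$ of $e+P$, that is

$$[\![L_k(e),R_k(e)]\!]=[\![x+l_{k-i},\ x+r_{k-i}]\!].$$

The four lemmas are stated and proved after the main argument.

*Proof.* Let $Q$ attain $\mu(A)$, let $E$ consist of its first $A$ lattice points, and let $Q'\subset Q$ be the hull of $E$. Lexicographic initial segments of $\mathbb R^2$ are convex, so $Q'\cap\mathbb Z^2=E$. By (5),

$$|E+P|\le G(Q'+K)\le A+|P|-1+\mu(A).$$

It remains to show that every nonempty finite set $E$ satisfies

$$\delta(E):=|E+P|-|E|-|P|+1\ \ge\ \mu(|E|).\tag{8}$$

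Equation (5) gives $G(Q_1+Q_2)\ge G(Q_1)+G(Q_2)-1$. Since $V$ is additive, we have

$$\mu(A_1+A_2-1)\le\mu(A_1)+\mu(A_2).\tag{9}$$

We prove (8) by induction on the difference $h$ between the largest and smallest ordinates of $E$, which we take to be $h$ and $0$. By lemma A.3, we may suppose that each nonempty row of $S=E+P$ is an interval.

We first describe how the induction hypothesis is used. Suppose that a row $i$ of $E$, with $0<i<h$, is empty. Let $E^-$ and $E^+$ be the parts of $E$ below and above it. Suppose also that a lattice point $u$ of row $i$ satisfies

$$O:=(E^-+P)\cap(E^++P)\subset u+P.\tag{10}$$

Then $|(E^-\cup\{u\})+P|\le|E^-+P|+|P|-|O|$, and so

$$|S|\ge|(E^-\cup\{u\})+P|+|E^++P|-|P|.$$

This reads $\delta(E)\ge\delta(E^-\cup\{u\})+\delta(E^+)$. Both sets have a smaller value of $h$, and their sizes add up to $|E|+1$. The induction hypothesis and (9) then give (8).

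We now distinguish three cases. Only the third can occur when $h=0$.

*Case 1: a row $i\in[\![0,h+w]\!]$ of $S$ is empty.* Then $w<i<h$, and rows $i-w,\dots,i$ of $E$ are empty. The sets $E^-+P$ and $E^++P$ lie on opposite sides of row $i$. Thus $O=\emptyset$, and (10) holds for any $u$.

In the other two cases, row $k$ of $S$ is a nonempty interval $[\![s_k^-,s_k^+]\!]$ for $0\le k\le h+w$. For $0\le i\le h$, we set

$$x_i^-=\max_{0\le j\le w}(s^-_{i+j}-l_j),\qquad x_i^+=\min_{0\le j\le w}(s^+_{i+j}-r_j).$$

Every point $(x,i)$ of $E$ satisfies $x_i^-\le x\le x_i^+$.

*Case 2: $x_i^+\le x_i^--2$ for some $i$.* Row $i$ of $E$ is then empty, so $0<i<h$. Let $u=(x_i^++1,i)$. Its abscissa is larger than $x_i^+$ and smaller than $x_i^-$. There are thus rows $k'$ and $k''$ such that

$$R_{k'}(u)>s_{k'}^+,\qquad L_{k''}(u)<s_{k''}^-.$$

Let $(z,k)\in O$. It lies in the trace of a point of $E^-$ and in the trace of a point of $E^+$. One of these two points, say $e$ of ordinate $i_e$, satisfies $(i_e-i)(k'-k)\ge0$. By lemma A.2, $u$ has a trace on row $k$, $e$ has a trace on row $k'$, and

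$$R_k(e)-R_k(u)\le R_{k'}(e)-R_{k'}(u)+1\le s^+_{k'}-R_{k'}(u)+1\le0.$$

Hence $z\le R_k(u)$. Choosing $e$ again with $k''$ in place of $k'$, we get

$$L_k(e)-L_k(u)\ge L_{k''}(e)-L_{k''}(u)-1\ge0,$$

so $z\ge L_k(u)$. This proves (10).

*Case 3: $x_i^+\ge x_i^--1$ for all $i$.* Then $|E|\le\sum_i(x_i^+-x_i^-+1)$. Let $Q$ be the hull of $E$. Its vertices belong to $E$, so lemma A.4 applies. With (5), it gives

$$|S|-|E|\ge G(Q+K)-G(Q)=|P|-1+V(Q,K).$$

Since $G(Q)\ge|E|$, we obtain (8). ∎

**Lemma A.1.** *After a unimodular change of coordinates, a convex pattern has no empty row between its lowest and highest rows.*

*Proof.* We may suppose that $|P|\ge2$. For a nonzero $v\in\mathbb Z^2$, let $\tau(v)$ be the largest $\tau$ such that $\tau v\in K-K$. It tends to 0 as $\|v\|\to\infty$, and it is at least 1 for some $v$. We choose $v$ maximizing it and write $\tau=\tau(v)\ge1$. This vector is primitive, so we may take $v=(1,0)$. The polygon $K$ contains a segment $[q,q+\tau v]$.

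Suppose that an intermediate row contains no point of $P$. It meets $K$ strictly between two consecutive lattice points $z-v$ and $z$. The segment is not on this row, so some vertex $p$ of $K$ lies strictly on the other side of the row. The triangle $(p,q,q+\tau v)$ meets the row in $p+\theta(q-p)+[0,\theta\tau]v$, for some $0<\theta<1$. Therefore

$$u:=z-p=\theta(q-p)+\zeta v\qquad\text{with}\quad\theta\tau<\zeta<1.$$

The vector $u$ is a nonzero lattice vector, and

$$(q+\tau v)-\frac\tau\zeta u=q-\frac{\theta\tau}\zeta(q-p)\in[p,q]\subset K.$$

Thus $\tau(u)\ge\tau/\zeta>\tau$, a contradiction. ∎

For a polygon $C$, we denote by $\lambda_C(i)$ and $\rho_C(i)$ the smallest and largest real abscissas of $C$ at ordinate $i$. In particular, $l_j=\lceil\lambda_K(j)\rceil$ and $r_j=\lfloor\rho_K(j)\rfloor$.

**Lemma A.2.** *Let $e$ and $e'$ be lattice points of ordinates $i$ and $i'$. Suppose that $e$ has a trace on row $k$, that $e'$ has a trace on row $k'$, and that $(i-i')(k'-k)\ge0$. Then both points have traces on both rows, and*

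$$R_{k'}(e)-R_{k'}(e')\ge R_k(e)-R_k(e')-1,$$
$$L_{k'}(e)-L_{k'}(e')\le L_k(e)-L_k(e')+1.$$

*Proof.* The numbers $k'-i$ and $k-i'$ lie between $k-i$ and $k'-i'$, so they belong to $[\![0,w]\!]$. The two pairs have the same sum, and $\rho_K$ is concave. Hence

$$r_{k-i}+r_{k'-i'}\le\rho_K(k'-i)+\rho_K(k-i')<r_{k'-i}+r_{k-i'}+2.$$

Both ends are integers, which gives the first inequality. The second follows in the same way from the convexity of $\lambda_K$. ∎

The next lemma is the sliding operation.

**Lemma A.3.** *For every finite set $E$, there is a set $E'$ with the same number of points in each row such that $|E'+P|\le|E+P|$ and every nonempty row of $E'+P$ is an interval.*

*Proof.* A *run* is a maximal horizontal interval of $S=E+P$. Each trace of a point of $E$ lies in one run. We define a directed graph on $E$, with an arc $e\to e'$ in two situations:

- (a) some run $J$, in a row $k$, satisfies $L_k(e)=\min J$ and $R_k(e')=\max J$;
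- (b) $e'=e-(1,0)$.

A directed path $e_0\to\dots\to e_m$ is *bad* if there is a lattice point $(z,k)\notin S$ such that $e_0$ and $e_m$ have traces on row $k$ and

$$R_k(e_m)<z<L_k(e_0).\tag{11}$$

*Step 1: there is no bad path.* Take a shortest one, over all choices of $(z,k)$. A path of length 0 is not bad, so $m\ge1$.

No inner vertex has a trace on row $k$. Indeed, this trace would lie on one side of $z$, and a proper part of the path would be bad. Each inner vertex thus has an ordinate larger than $k$ or smaller than $k-w$. An arc changes the ordinate by at most $w$, so the same alternative holds for all inner vertices.

The two ends of an arc of type (b) have traces on the same rows, and in each row these traces lie in the same run. The first and last arcs are therefore of type (a). Let $k_1$ and $k_m$ be the rows of their runs, with $k_1=k_m$ if $m=1$. If $m\ge2$, the position of the inner vertices shows that $k_1$ and $k_m$ are both larger than $k$ or both smaller than $k$. Writing $i_0$ and $i_m$ for the ordinates of $e_0$ and $e_m$, we are thus in one of the following cases.

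- Suppose that $(i_m-i_0)(k_1-k)\ge0$. By lemma A.2 and (11), $e_m$ has a trace on row $k_1$, and
$$L_{k_1}(e_m)-L_{k_1}(e_0)\le L_k(e_m)-L_k(e_0)+1\le-1.$$
The point $(L_{k_1}(e_0)-1,k_1)$ is not in $S$, so the trace of $e_m$ lies entirely to its left. The trace of $e_1$ lies in the same run as that of $e_0$, hence to its right. The path from $e_1$ to $e_m$ is bad.

- Suppose that $(i_0-i_m)(k_m-k)\ge0$. In the same way, $e_0$ has a trace on row $k_m$, and
$$R_{k_m}(e_0)-R_{k_m}(e_m)\ge R_k(e_0)-R_k(e_m)-1\ge1.$$
The point $(R_{k_m}(e_m)+1,k_m)$ is not in $S$. The trace of $e_0$ lies to its right, and the trace of $e_{m-1}$ lies to its left. The path from $e_0$ to $e_{m-1}$ is bad.

Both cases contradict the minimality of $m$.

*Step 2: sliding.* Among the sets with the given row sizes, we choose $E$ minimizing $|S|$, and then the number of runs of $S$. This fixes whether some row has several runs, because the set of nonempty rows of $S$ depends only on the row sizes. Suppose that some row does. We then also minimize the length of the shortest gap between consecutive runs of a row. Let $J^-$ and $J^+$ be the runs to the left and to the right of such a gap.

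Let $B\subset E$ consist of the points with a trace in $J^+$ and of all the points reachable from them. By step 1, no point of $B$ has a trace in $J^-$. We move $B$ one unit to the left:

$$E'=(E\setminus B)\cup(B-(1,0)).$$

The arcs of type (b) prevent collisions, so the row sizes are unchanged.

For a run $J$, let $J'$ be the union, after the move, of the traces that were contained in $J$. We have $J'\subset J\cup(J-1)$. If $\min J-1\in J'$, then the trace of some point of $B$ began at $\min J$. By the arcs of type (a), all the points whose trace ended at $\max J$ are in $B$, so $\max J\notin J'$. Thus $J'\subset J$ or $J'\subset J-1$.

The sets $J'$ cover $E'+P$. By minimality of $|S|$, they are disjoint and each equals $J$ or $J-1$. By minimality of the number of runs, they are exactly the runs of $E'+P$. But $J^-$ has stayed in place and $J^+$ has moved to the left. The gap between them is shorter, a contradiction. ∎

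The last lemma follows the boundary of a Minkowski sum edge by edge, in the spirit of the mixed subdivisions used for sumsets in [16].

**Lemma A.4.** *Let $Q$ be a lattice polygon whose ordinates range over $[0,h]$. Let $x_i^\pm$ and $s_k^\pm$ be integers such that*

$$s^-_{i+j}\le x_i^-+l_j\quad\text{and}\quad x_i^++r_j\le s^+_{i+j}\qquad(0\le i\le h,\ 0\le j\le w).$$

*Suppose that $x_i^-\le x\le x_i^+$ for every vertex $(x,i)$ of $Q$. Then*

$$\sum_{k=0}^{h+w}(s_k^+-s_k^-+1)-\sum_{i=0}^h(x_i^+-x_i^-+1)\ge G(Q+K)-G(Q).$$

*Proof.* The right boundary of $Q+K$ is obtained by merging the non-horizontal right edges of $Q$ and $K$ in order of slope. Parallel edges are taken one after the other. Following this boundary upward, we get integers $i_k$ and $j_k$ with $i_k+j_k=k$ and

$$\rho_{Q+K}(k)=\rho_Q(i_k)+\rho_K(j_k).$$

While an edge of one polygon is traversed, the point of the other polygon stays at a vertex. One of the two terms on the right is therefore an integer, and

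$$\lfloor\rho_{Q+K}(k)\rfloor-s_k^+=\lfloor\rho_Q(i_k)\rfloor+r_{j_k}-s_k^+\le\lfloor\rho_Q(i_k)\rfloor-x_{i_k}^+.$$

Each $i\in[\![0,h]\!]$ occurs among the $i_k$. If it occurs more than once, then $(\rho_Q(i),i)$ is a vertex of $Q$, so $\lfloor\rho_Q(i)\rfloor-x_i^+\le0$. Summing over $k$, we get

$$\sum_k\big(\lfloor\rho_{Q+K}(k)\rfloor-s_k^+\big)\le\sum_i\big(\lfloor\rho_Q(i)\rfloor-x_i^+\big).$$

The left boundary gives in the same way

$$\sum_k\big(s_k^--\lceil\lambda_{Q+K}(k)\rceil\big)\le\sum_i\big(x_i^--\lceil\lambda_Q(i)\rceil\big).$$

A row $i$ that meets a polygon $C$ contains exactly $\lfloor\rho_C(i)\rfloor-\lceil\lambda_C(i)\rceil+1$ lattice points of $C$, even when it contains none. Adding the two inequalities proves the lemma. ∎

## B Proof of proposition 4.3

*Proof.* A nonempty set of $n$ residues modulo $M$, added to an interval of $b$ residues, gives at least $\min(M,n+b-1)$ residues, with equality for an interval. Pushing each row of $E$ to the left thus does not increase $|E+P|$. We then do the same with the columns. We may therefore suppose that $E$ consists of $h$ consecutive left-aligned rows, starting at the origin, of lengths $g=n_1\ge\dots\ge n_h\ge1$. There are four cases.

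- If $h+a-1\le N$ and $g+b-1\le M$, nothing wraps around, and $|E+P|\ge\xi(A)$.
- If $h+a-1\le N$ and $g+b-1>M$, then
$$|E+P|=(a-1)M+\sum_i\min(M,n_i+b-1).$$
The sum is at least $A+b-1$ if one of its terms is smaller than $M$. Otherwise it equals $hM\ge M\lceil A/M\rceil$. Hence $|E+P|\ge H$.
- The symmetric case gives $|E+P|\ge H'$.
- If $h+a-1>N$ and $g+b-1>M$, the complement $F$ of $E+P$ avoids the first $a$ rows and the first $b$ columns. The set $F-P$ does not wrap around and is disjoint from $E$. Hence $\xi(|F|)\le NM-A$, and $|E+P|\ge NM-A^*$.

We now show that each of the four values bounds the minimum from above. Filling the rows one after the other gives at most $H$, and filling the columns gives at most $H'$.

A minimizer in $\mathbb Z^2$ can be compressed as above, and then

$$\xi(A)=A+(a-1)(g+b-1)+(b-1)h.$$

If $h\le N$ and $g\le M$, it embeds in the image and gives at most $\xi(A)$. Otherwise, this formula shows that $\xi(A)\ge\min(H,H')$.

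Finally, the bound just proved, applied to $A^*$ and $-P$, provides a set $F$ of size $A^*$ with $|F-P|\le NM-A$. We take $F=\emptyset$ if $A^*=0$. Any set $E$ of $A$ points outside $F-P$ has $E+P$ disjoint from $F$, so $|E+P|\le NM-A^*$. ∎
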